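# Semiconvexity of the Corrected Hamiltonian in Stochastic Optimal Control: Rigidity and Sharp Mesh Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stepsize rule of the soft-update method of successive approximations (SU-MSA) presupposes that the corrected Hamiltonian is semiconvex in the action, uniformly over reference controls. We determine which problems have this property. The control domain is compact and convex with nonempty interior, the data are smooth, and the dynamics and the state derivatives of the costs are bounded. The answer depends on one number $\kappa\ge0$, a Gaussian width of the set of costates that future controls can produce. If $\kappa=0$, the property holds and the cost has a Lipschitz gradient. If $\kappa>0$, it fails at a generic control, the gradient is uniformly continuous on no $L^2$-ball, and no quadratic control penalty makes the cost convex on any ball. On step controls of mesh $\Delta$, the Lipschitz constant of the gradient and the least convexifying penalty are then both asymptotic to $\kappa\Delta^{-1/2}$. For a diffusion that is uniformly elliptic at one action and nonlinear in the action in every state direction, $\kappa=0$ is equivalent to an exact Itô reduction. Finally, under a large quadratic penalty, SU-MSA and projected gradient descent converge linearly to the global optimum, whatever the value of $\kappa$.

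## 1 Introduction

The method of successive approximations (MSA) improves a control by minimizing a Hamiltonian built from its adjoint processes. When the diffusion is controlled, Peng's maximum principle [10] adds a second-order term to this Hamiltonian. Ji and Liu [5] use the resulting corrected Hamiltonian $\mathcal H^u$ to select a candidate $v$, and then move to $u+\eta(v-u)$. Their explicit stepsize and its convergence theory rest on the following hypothesis [5, Assumption 3.1]: for one constant $A$ and every admissible $u$,
$$
a\longmapsto \mathcal H^u_t(a)+A|a|^2\quad\text{is convex on }U,\qquad dt\otimes d\mathbb P\text{-a.e.}\tag{1.1}
$$
They verify (1.1) in three examples whose diffusion is nonlinear in the action. All three also belong to a second class considered in [5], the problems with an *exact Itô reduction*. There, Itô's formula removes the state from the cost, and the problem becomes a static minimization at each time. We ask whether this coincidence is forced and, more generally, which problems satisfy (1.1).

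The difficulty is the term $q^u:\sigma_{aa}$ in the action Hessian, where $q^u$ is the martingale integrand of the first adjoint equation. Kerimkulov, Šiška and Szpruch [8] observed that a uniform bound on $q^u$ cannot be expected, because it would involve the Malliavin derivative of $u$. Ji and Xu [6] showed that BMO estimates can replace such a bound in the term $q^u:\sigma_{xx}$. The descent arguments of [6, 7, 8] need no action Hessian, but gradient-based analyses do. Sethi and Šiška [13] prove that the gradient of the cost is Lipschitz when $\sigma_{aa}=0$. Kerimkulov, Šiška, Szpruch and Zhang make the analogous assumption for measure-valued controls. They explain why their estimates break down without it, and ask for conditions under which gradient methods converge for nonlinearly controlled diffusions [9, Remark 2.9]. These works do not determine when the smoothness of the cost actually fails.

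Our approach is to measure the influence of future controls on the present costate. Let $K(t,x)$ be the set of costates that can be produced from the state $x$ at time $t$. A control may choose its continuation according to a single Brownian increment of duration $\Delta$. The costate then moves across $K(t,x)$ within that time, which forces $q^u$ to be of order $\Delta^{-1/2}$. The best such choice leads to
$$
\kappa=\sup_{t,x,a,e}\ \mathbb E\sup_{g\in K(t,x)}g\cdot\sigma_{aa}(t,x,a)[e,e]\,\xi,\qquad \xi\sim\mathcal N(0,I_d),\tag{1.2}
$$
where $x$ ranges over reachable states and $e$ over unit vectors.

We obtain three results, all under the smoothness and boundedness conditions of Assumption 2.1.

First, (1.1) holds if and only if $\kappa=0$, and there is no intermediate regularity (Theorem 3.2). Either the gradient of the cost is globally Lipschitz, or it is uniformly continuous on no ball and the cost is semiconvex on no ball. In the second case, time discretization with mesh $\Delta$ gives smoothness and semiconvexity constants asymptotic to $\kappa\Delta^{-1/2}$ (Theorem 3.1). These statements hold in all dimensions and allow degenerate noise.

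Second, the coincidence in the examples of [5] is forced. Suppose that the diffusion is uniformly elliptic at one action and that, at each time, there is one state at which it is nonlinear in the action in every direction. Then (1.1) is equivalent to an exact Itô reduction (Theorem 3.3).

Third, the loss of convexity need not prevent convergence. With a sufficiently large quadratic control penalty, SU-MSA and projected gradient descent with constant steps converge linearly from every initial control (Theorem 4.1). This holds even when the penalized cost is convex on no ball. For $U$-valued controls, it supplies one sufficient condition of the kind requested in [9]. Large penalties were used earlier for uncontrolled diffusions [11] and for linearly controlled ones [14].

Section 2 sets up the problem and defines $\kappa$. Section 3 contains the dichotomy and the rigidity theorem, and Section 4 the convergence result.

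## 2 Preliminaries

### 2.1 Basic settings

We work on the canonical space of a $d$-dimensional Brownian motion $W$ on $[0,T]$, with its augmented filtration $(\mathcal F_t)$. The conditional expectation $\mathbb E_t$ is computed by integrating out the increments after $t$. The norm and inner product of $L^2(\Omega\times[0,T])$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and $q:\sigma=\operatorname{Tr}(q^\top\sigma)$.

The control domain $U\subset\mathbb R^k$ is compact and convex with nonempty interior. The progressively measurable $U$-valued processes form a complete metric space $\mathcal U$ under $\|\cdot\|$. A *ball* is a set $\{u\in\mathcal U:\|u-u^\circ\|<\rho\}$ with $u^\circ\in\mathcal U$ and $\rho>0$. In particular, $\mathcal U$ itself is a ball.

For $N\ge1$, put $\Delta=T/N$ and $t_m=m\Delta$. The orthogonal projection onto adapted step processes is
$$
(\Pi_NZ)_r=\frac1\Delta\,\mathbb E_{t_m}\int_{t_m}^{t_{m+1}}Z_s\,ds,\qquad r\in[t_m,t_{m+1}).
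$$
We have $\|\Pi_NZ-Z\|\to0$ for every square-integrable progressive $Z$. Since $U$ is convex, $\mathcal U_N:=\Pi_N\mathcal U$ is the set of step controls in $\mathcal U$.

The letter $C$ stands for constants that depend only on $T$, $U$, the dimensions and the bounds in Assumption 2.1.

### 2.2 Problem formulation

The state in $\mathbb R^n$ and the cost are
$$
dX^u_t=b(t,X^u_t,u_t)\,dt+\sigma(t,X^u_t,u_t)\,dW_t,\qquad X_0^u=x_0,\tag{2.1}
$$
$$
J(u)=\mathbb E\Big[\Phi(X_T^u)+\int_0^Tf(t,X^u_t,u_t)\,dt\Big].
$$
The following assumption is in force throughout the paper.

**Assumption 2.1** (Smooth data). The functions $b,\sigma,f$ are smooth on $[0,T]\times\mathbb R^n\times U$, and $\Phi$ is smooth on $\mathbb R^n$. The functions $b,\sigma,f_x,f_{aa},\Phi_x$ are bounded, and so is each of their derivatives.

Let $H(t,x,p,q,a)=p\cdot b(t,x,a)+q:\sigma(t,x,a)+f(t,x,a)$. With coefficients evaluated along the trajectory of $u$, the adjoint equations are
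$$
dp^u=-H_x\,dt+q^u\,dW,\qquad p^u_T=\Phi_x(X^u_T),\tag{2.2}
$$
$$
dP^u=-\Big[b_x^\top P^u+P^ub_x+\sum_i\big((\sigma_x^i)^\top P^u\sigma^i_x+(\sigma^i_x)^\top Q^{u,i}+Q^{u,i}\sigma^i_x\big)+H_{xx}\Big]dt+\sum_iQ^{u,i}dW^i,
$$
with $P_T^u=\Phi_{xx}(X^u_T)$. Write $H^u_t(a)=H(t,X^u_t,p^u_t,q^u_t,a)$. The corrected Hamiltonian is
$$
\mathcal H^u_t(a)=H^u_t(a)+\tfrac12\operatorname{Tr}\big[\delta\sigma_t(a)^\top P^u_t\,\delta\sigma_t(a)\big],\qquad \delta\sigma_t(a)=\sigma(t,X^u_t,a)-\sigma(t,X^u_t,u_t).
$$
Set $\nabla J(u)_t=\partial_aH^u_t(u_t)$. The classical first-variation formula [1] states that
$$
\frac{d}{d\eta}J(u^\eta)=\langle\nabla J(u^\eta),v-u\rangle,\qquad u^\eta=u+\eta(v-u).\tag{2.3}
$$

A *system on $[t,T]$* is a quadruple $(u,X,p,q)$ solving (2.1) and (2.2) on $[t,T]$ from some initial state $X_t\in L^2(\mathcal F_t)$. The next two lemmas use the BMO technique of [2, 6, 13]; see also [5, Proposition 3.2]. We give the proofs because we need conditional estimates, without the hypothesis $\sigma_{aa}=0$.

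**Lemma 2.1** (Uniform bounds and conditional stability). *For every $u\in\mathcal U$, $|P^u|\le C$. Every system on $[t,T]$ satisfies*
$$
|p_s|^2+\mathbb E_s\int_s^T|q_r|^2dr\le C,\qquad t\le s\le T,\tag{2.4}
$$
*and, for every continuous adapted process $Z$,*
$$
\mathbb E_t\int_t^T|q_s|^2|Z_s|^2ds\le C\,\mathbb E_t\sup_{s\ge t}|Z_s|^2.\tag{2.5}
$$
*The difference of two systems on $[t,T]$ satisfies*
$$
\mathbb E_t\Big[\sup_{s\ge t}\big(|\delta X_s|^2+|\delta p_s|^2\big)+\int_t^T|\delta q_s|^2ds\Big]\le C\Big(|\delta X_t|^2+\mathbb E_t\int_t^T|\delta u_s|^2ds\Big).\tag{2.6}
$$

*Proof.* Let $(Y,\Lambda)$ solve a linear BSDE with bounded coefficients and inhomogeneous term $F$. The a priori estimate [16, Theorem 4.2.1], applied after multiplication by indicators of $\mathcal F_s$-events, gives
$$
\mathbb E_s\Big[\sup_{r\ge s}|Y_r|^2+\int_s^T|\Lambda_r|^2dr\Big]\le C\,\mathbb E_s\Big[|Y_T|^2+\Big(\int_s^T|F_r|\,dr\Big)^2\Big].\tag{2.7}
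$$
This yields (2.4). Since $|H_{xx}|\le C(1+|q|)$, it then yields the bound on $P^u$.

Put $Z^*_s=\sup_{t\le r\le s}|Z_r|^2$. Integration by parts gives
$$
\int_t^T|q_s|^2Z_s^*\,ds=Z^*_t\int_t^T|q_s|^2ds+\int_t^T\Big(\int_r^T|q_s|^2ds\Big)dZ^*_r.
$$
By (2.4), the optional projection of $r\mapsto\int_r^T|q_s|^2ds$ is at most $C$. This proves (2.5).

The bound on $\delta X$ in (2.6) is the usual SDE estimate. The pair $(\delta p,\delta q)$ solves a linear BSDE with
$$
|\delta p_T|\le C|\delta X_T|,\qquad |F|\le C(1+|q|)(|\delta X|+|\delta u|).
$$
By (2.5) and (2.7), it remains to estimate $\Theta=\int_t^T|q_s||\delta u_s|\,ds$, which is square integrable because $\delta u$ is bounded. The Cauchy–Schwarz inequality, (2.5) with $Z_s=\mathbb E_s\Theta$, and Doob's inequality give
$$
\mathbb E_t\Theta^2=\mathbb E_t\int_t^TZ_s|q_s||\delta u_s|\,ds\le C(\mathbb E_t\Theta^2)^{1/2}\Big(\mathbb E_t\int_t^T|\delta u_s|^2ds\Big)^{1/2}.
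$$
This proves (2.6). ∎

The bound on $P^u$ shows that the correction has bounded curvature:
$$
|\partial_{aa}(\mathcal H^u_t-H^u_t)(a)|\le C,\qquad |\partial_a(\mathcal H^u_t-H^u_t)(a)|\le C|a-u_t|.\tag{2.8}
$$

**Lemma 2.2** (Freezing the state and the adjoints). *For all $u,v\in\mathcal U$,*
$$
\|\nabla J(v)-\partial_aH^u(v)\|\le C\|v-u\|,\tag{2.9}
$$
$$
\Big|J(v)-J(u)-\mathbb E\int_0^T[H^u_t(v_t)-H^u_t(u_t)]\,dt\Big|\le C\|v-u\|^2.\tag{2.10}
$$

*Proof.* Both terms in (2.9) are evaluated at the action $v_t$. Their difference is therefore at most $C(|\delta p|+|\delta q|+(1+|q^u|)|\delta X|)$, and (2.5) and (2.6) apply. For (2.10), use (2.9) with $u^\eta$ in place of $v$ and integrate (2.3) over $\eta\in[0,1]$. ∎

### 2.3 The costate set and its Gaussian width

Let $\mathcal U^t$ consist of the controls that are progressive for the augmented filtration of $(W_{s\vee t}-W_t)_{s\le T}$. For $w\in\mathcal U^t$, consider the system on $[t,T]$ with control $w$ and $X_t=x$, and let $J(t,x;w)$ be its expected cost. This system can be solved in the smaller filtration, so $p_t$ is deterministic. We denote it by $G(t,x;w)$. Duality with the linearized state equation gives $G(t,x;w)=\nabla_xJ(t,x;w)$.

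Define the costate set and its support function by
$$
K(t,x)=\overline{\{G(t,x;w):w\in\mathcal U^t\}},\qquad h(t,x;y)=\sup_{g\in K(t,x)}g\cdot y.
$$
Let $\mathcal R_t$ be the union, over $u\in\mathcal U$, of the supports of the laws of $X^u_t$. With $\xi\sim\mathcal N(0,I_d)$, put
$$
S(t,x,a,e)=\sigma_{aa}(t,x,a)[e,e]\in\mathbb R^{n\times d},\qquad \gamma(t,x,a,e)=\mathbb E\,h\big(t,x;S(t,x,a,e)\xi\big).
$$
The precise form of (1.2) is
$$
\kappa=\sup\{\gamma(t,x,a,e):0<t\le T,\ x\in\mathcal R_t,\ a\in U,\ |e|=1\}.
$$
It is finite by (2.4), and it does not change when a function of $(t,a)$ is added to $f$.

**Remark 2.1** (Meaning of $\kappa=0$). By symmetry of $\xi$, we have $2\gamma=\mathbb E\sup_{g,g'\in K(t,x)}(g-g')\cdot S\xi$. This is nonnegative, and it vanishes exactly when $S^\top(g-g')=0$ for all $g,g'$. Hence $\kappa=0$ if and only if
$$
a\longmapsto\sigma(t,x,a)^\top(g-g')\ \text{ is affine for all }0<t\le T,\ x\in\mathcal R_t,\ g,g'\in K(t,x).\tag{2.11}
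$$

**Lemma 2.3** (Properties of the costate set).

(i) *If $s\le t$, $w\in\mathcal U^t$ and $w'\in\mathcal U^s$, then*
$$
|G(t,x;w)-G(s,x';w')|\le C\big(|x-x'|+\sqrt{t-s}+\|w-w'\|\big).
$$

(ii) *If $u\in\mathcal U$ agrees with $w\in\mathcal U^t$ on $[t,T]\times B$, where $B\in\mathcal F_t$, then $p^u_t=G(t,X^u_t;w)$ a.s. on $B$.*

(iii) *For every $u\in\mathcal U$ and every $t$, $p^u_t\in K(t,X^u_t)$ a.s.*

*Proof.* For $s=t$, (i) follows from (2.6). In the setting of (ii), (2.6) gives $|p^u_t-G(t,x;w)|\le C|X^u_t-x|$ a.s. on $B$, for all rational $x$. Letting $x\to X^u_t(\omega)$ proves (ii). The same argument applies to the system started at $(s,x)$ with control $w\in\mathcal U^t\subset\mathcal U^s$. Therefore
$$
G(s,x;w)=\mathbb E\Big[G(t,X_t;w)+\int_s^tH_x\,dr\Big].
$$
By (2.4) and the boundedness of $b$ and $\sigma$, this is within $C\sqrt{t-s}$ of $G(t,x;w)$. This completes (i).

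On $[t,T]$, every control is an $L^2$-limit of finite sums $\sum_j\mathbf 1_{B_j}w^j$, where $(B_j)$ is an $\mathcal F_t$-partition and $w^j\in\mathcal U^t$. To see this, first approximate it by step controls with finitely many values. Then approximate each level set at time $r$ by a finite union of sets $B\cap B'$, with $B\in\mathcal F_t$ and $B'$ determined by the increments on $[t,r]$. Keep the control unchanged before $t$. By (ii), the approximating costates lie in the closed set $K(t,X^u_t)$. By (2.6), they converge to $p^u_t$ in $L^2$. This proves (iii). ∎

## 3 The Semiconvexity Dichotomy

### 3.1 An analytical example

Take $n=k=d=1$, $U=[-1,1]$, $\varepsilon\ge0$, and
$$
dX^u_t=(1+\varepsilon u_t^2)\,dW_t,\qquad J(u)=\mathbb E\int_0^Tu_tX^u_t\,dt.
$$
Here $G(t,x;w)=\mathbb E\int_t^Tw_s\,ds$. Thus $K(t,x)=[t-T,T-t]$, $S=2\varepsilon$, and $\kappa=2\varepsilon T\sqrt{2/\pi}$.

For $\varepsilon=0$ the cost is linear, so $J+\frac\lambda2\|\cdot\|^2$ is strongly convex for every $\lambda>0$. For any $\varepsilon>0$, the theorems below show that it is convex for no $\lambda$. The least $\lambda$ that makes it convex on $\mathcal U_N$ is asymptotic to $\varepsilon\sqrt{8TN/\pi}$.

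### 3.2 Auxiliary estimates on one time step

Let $s<t=s+\Delta$ be consecutive grid points. Define
$$
\xi=\frac{W_t-W_s}{\sqrt\Delta},\qquad \bar H^u_s(a)=\frac1\Delta\,\mathbb E_s\int_s^tH^u_r(a)\,dr.
$$
By (2.4), $\bar H^u_s$ is almost surely smooth in $a$ and may be differentiated under the integrals.

**Lemma 3.1** (Curvature of the averaged Hamiltonian). *For every $u\in\mathcal U$, almost surely,*
$$
\Big|\mathbb E_s\int_s^tq^u_r\,dr-\sqrt\Delta\,\mathbb E_s[p^u_t\xi^\top]\Big|\le C\Delta.\tag{3.1}
$$
*Moreover, almost surely, for all $a\in U$ and $|e|=1$,*
$$
\Big|\partial_{aa}\bar H^u_s(a)[e,e]-\Delta^{-1/2}\,\mathbb E_s\big[p^u_t\cdot S(s,X^u_s,a,e)\xi\big]\Big|\le C,\tag{3.2}
$$
$$
\big|\partial_{aa}\bar H^u_s(a)[e,e]\big|\le\kappa\Delta^{-1/2}+C.\tag{3.3}
$$

*Proof.* We drop the superscript $u$. Equation (2.2) and the Itô isometry give
$$
\mathbb E_s[p_t(W_t-W_s)^\top]=\mathbb E_s\int_s^tq_r\,dr-\mathbb E_s\Big[\int_s^tH_x\,dr\,(W_t-W_s)^\top\Big].
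$$
The last term is at most $(\Delta\,\mathbb E_s\int_s^t|H_x|^2dr)^{1/2}(d\Delta)^{1/2}\le C\Delta$, by (2.4). This is (3.1).

By continuity, it suffices to prove (3.2) and (3.3) for fixed $(a,e)$, which we suppress. The terms $p\cdot b_{aa}$ and $f_{aa}$ are bounded. Since $\mathbb E_s|X_r-X_s|^2\le C\Delta$ on $[s,t]$, the Cauchy–Schwarz inequality and (2.4) give
$$
\mathbb E_s\int_s^t|q_r|\,|S(r,X_r)-S(s,X_s)|\,dr\le C\Delta.
$$
Pairing (3.1) with $S(s,X_s)$ now proves (3.2).

By (2.4) and Lemma 2.3(i),
$$
|h(t,x;y)-h(t,x';y')|\le C\big(|y||x-x'|+|y-y'|\big).
$$
In particular, $\gamma$ is Lipschitz in $x$. Lemma 2.3(iii) and the independence of $\xi$ and $\mathcal F_s$ yield, for either sign,
$$
\begin{aligned}
\pm\mathbb E_s[p_t\cdot S(s,X_s)\xi]&\le\mathbb E_s\,h\big(t,X_t;\pm S(s,X_s)\xi\big)\\
&\le\gamma(t,X_s)+C\sqrt\Delta\\
&\le\mathbb E_s\gamma(t,X_t)+C\sqrt\Delta\ \le\ \kappa+C\sqrt\Delta.
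\end{aligned}
$$
The last step uses $X_t\in\mathcal R_t$ a.s. Together with (3.2), this proves (3.3). ∎

### 3.3 A lower bound by switching controls

We next show that the constant in (3.3) is attained, with both signs and inside every ball. Write
$$
\mathcal D(u,z)=J(u+z)+J(u-z)-2J(u).
$$

**Proposition 3.1** (Switching on one Brownian increment). *Let $0<\kappa'<\kappa$ and let $\mathcal B$ be a ball. There is $c>0$ with the following property. For all large $N$ and either choice of sign, there are $u$ and $z$ such that $u$, $u+z$ and $u-z$ belong to $\mathcal B\cap\mathcal U_N$, and*
$$
c\sqrt\Delta\le\|z\|\le\sqrt\Delta,\qquad \pm\mathcal D(u,z)\ge(\kappa'\Delta^{-1/2}-C)\|z\|^2.\tag{3.4}
$$

*Proof.* **Step 1: the continuations.** Choose $\bar t>0$, a control $u'$, a point $\bar x$ in the support of $X^{u'}_{\bar t}$, an action $\bar a$ and a unit vector $e$ with $\gamma(\bar t,\bar x,\bar a,e)>\kappa'$. By continuity, we may take $\bar a\in\operatorname{int}U$. Put $\bar S=S(\bar t,\bar x,\bar a,e)$.

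The set $K(\bar t,\bar x)$ is bounded, so it has arbitrarily fine finite nets. Hence there are finitely many $w^j\in\mathcal U^{\bar t}$ whose costates $\bar g_j=G(\bar t,\bar x;w^j)$ satisfy $\mathbb E\max_j\bar g_j\cdot\bar S\xi>\kappa'$. For $y\in\mathbb R^d$, let $j(y)$ be the least index maximizing $\bar g_j\cdot\bar Sy$. With this map fixed, $\mathbb E[g_{j(\xi)}\cdot S'\xi]$ is a continuous function of the vectors $g_j$ and the matrix $S'$. It exceeds $\kappa'$ at $g_j=\bar g_j$, $S'=\bar S$.

For large $N$, let $s<t$ be the consecutive grid points with $t\le\bar t<t+\Delta$. The controls $w^j_N=\Pi_Nw^j$ belong to $\mathcal U^t\cap\mathcal U_N$ and converge to $w^j$. By Lemma 2.3(i), there is $\theta\in(0,1]$ such that $\bar a+[-\theta,\theta]e\subset U$ and, for all large $N$,
$$
\mathbb E\big[G(t,x;w_N^{j(\xi)})\cdot S(s,x,\bar a+re,e)\xi\big]\ge\kappa'\qquad\text{whenever }|x-\bar x|<\theta,\ |r|\le\theta.\tag{3.5}
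$$

**Step 2: reaching $\bar x$ from inside the ball.** Let $\mathcal B$ have center $u^\circ$ and radius $\rho$. The controls $u^\tau=u^\circ\mathbf 1_{[0,\tau)}+u'\mathbf 1_{[\tau,T]}$ converge to $u'$ as $\tau\downarrow0$. We can therefore fix $\tau\in(0,\bar t)$ such that the event $E=\{|X^{u^\tau}_{\bar t}-\bar x|<\theta\}$ has positive probability.

Since $\mathcal F_\tau$ is atomless, $\Omega$ has finite $\mathcal F_\tau$-partitions into events of arbitrarily small probability. Thus some $B\in\mathcal F_\tau$ satisfies
$$
T\operatorname{diam}(U)^2\,\mathbb P(B)<\rho^2/9,\qquad \mathbb P(B\cap E)>0.
$$
Let $\hat u=u^\tau$ on $B$ and $\hat u=u^\circ$ off $B$. Then $\|\hat u-u^\circ\|<\rho/3$, and $X^{\hat u}=X^{u^\tau}$ on $B$. For large $N$ we have $s\ge\tau$, so
$$
B_N=B\cap\{|X_s^{\Pi_N\hat u}-\bar x|<\theta\}\in\mathcal F_s.
$$
As $X_s^{\Pi_N\hat u}\to X^{\hat u}_{\bar t}$ in probability, $\liminf_N\mathbb P(B_N)\ge\mathbb P(B\cap E)>0$.

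**Step 3: the switch.** Let $\xi=(W_t-W_s)/\sqrt\Delta$, and define
$$
u=\begin{cases}\bar a&\text{on }[s,t)\times B_N,\\ w_N^{j(\pm\xi)}&\text{on }[t,T]\times B_N,\\ \Pi_N\hat u&\text{elsewhere},\end{cases}\qquad z=\theta e\,\mathbf 1_{[s,t)\times B_N}.
$$
The controls $u$, $u+z$ and $u-z$ belong to $\mathcal U_N$. They differ from $\Pi_N\hat u$ only on $B$, so they belong to $\mathcal B$ for large $N$. Also $\|z\|^2=\theta^2\Delta\,\mathbb P(B_N)$, which gives the first part of (3.4).

By Lemma 2.3(ii), $p^u_t=G(t,X^u_t;w_N^{j(\pm\xi)})$ on $B_N$. Replacing $X^u_t$ by $X^u_s$ here changes the conditional expectation in (3.2) by at most $C\sqrt\Delta$. The vector $\pm\xi$ is standard normal and independent of $\mathcal F_s$. Hence (3.2) and (3.5) give
$$
\pm\partial_{aa}\bar H^u_s(\bar a+re)[e,e]\ge\kappa'\Delta^{-1/2}-C\qquad\text{on }B_N,\ \text{for }|r|\le\theta.
$$
By (2.10), $\mathcal D(u,z)$ differs by at most $C\|z\|^2$ from
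$$
\Delta\,\mathbb E\Big[\mathbf 1_{B_N}\int_{-\theta}^\theta(\theta-|r|)\,\partial_{aa}\bar H^u_s(\bar a+re)[e,e]\,dr\Big].
$$
Since $\int_{-\theta}^\theta(\theta-|r|)\,dr=\theta^2$, the second part of (3.4) follows. ∎

### 3.4 Sharp mesh dependence and the dichotomy

The gradient of $J$ restricted to $\mathcal U_N$ is $\Pi_N\nabla J$. For a ball $\mathcal B$, let $L_N(\mathcal B)$ be its Lipschitz constant on $\mathcal B\cap\mathcal U_N$. Let $A_N^\pm(\mathcal B)$ be the least $\lambda\ge0$ for which $\pm J+\frac\lambda2\|\cdot\|^2$ is convex on that set.

**Theorem 3.1** (Sharp mesh dependence). *Under Assumption 2.1, every ball $\mathcal B$ satisfies*
$$
A_N^\pm(\mathcal B)\le L_N(\mathcal B)\le\kappa\Delta^{-1/2}+C,
$$
*and*
$$
\lim_{N\to\infty}\sqrt\Delta\,A_N^+(\mathcal B)=\lim_{N\to\infty}\sqrt\Delta\,A_N^-(\mathcal B)=\lim_{N\to\infty}\sqrt\Delta\,L_N(\mathcal B)=\kappa.
$$

*Proof.* The first inequality follows from (2.3). For $u,v\in\mathcal U_N$, on each grid interval $[s,t)$ we have
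$$
\Pi_N\big[\partial_aH^u(v)-\nabla J(u)\big]=\partial_a\bar H^u_s(v_s)-\partial_a\bar H^u_s(u_s).
$$
By (3.3), this has modulus at most $(\kappa\Delta^{-1/2}+C)|v_s-u_s|$. Together with (2.9), this gives the second inequality, and also the limits when $\kappa=0$.

If $\pm J+\frac\lambda2\|\cdot\|^2$ is convex, then $\mp\mathcal D(u,z)\le\lambda\|z\|^2$. Proposition 3.1 therefore gives $\liminf_N\sqrt\Delta\,A_N^\pm(\mathcal B)\ge\kappa'$ for every $\kappa'\in(0,\kappa)$. ∎

**Theorem 3.2** (Dichotomy). *Under Assumption 2.1, condition (1.1) holds for some $A$ if and only if $\kappa=0$. More precisely:*

(a) *If $\kappa=0$, then $\sup_{a\in U}|\partial_{aa}\mathcal H^u_t(a)|\le C$ a.e. for every $u\in\mathcal U$, and $\nabla J$ is Lipschitz on $\mathcal U$. In particular, $J+\frac\lambda2\|\cdot\|^2$ is strongly convex for large $\lambda$.*

(b) *If $\kappa>0$, then the following statements hold.*

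- *For all $u$ in a dense $G_\delta$ subset of $\mathcal U$, (1.1) fails for every $A$.*
- *For every $\lambda$, neither $J+\frac\lambda2\|\cdot\|^2$ nor $-J+\frac\lambda2\|\cdot\|^2$ is convex on any ball.*
- *The map $\nabla J$ is not uniformly continuous on any ball.*

*Proof.* (a) Fix $u$, $a$ and a unit vector $e$. By (3.3), $|\Pi_N(\partial_{aa}H^u(a)[e,e])|\le C$ for all $N$. Let $N\to\infty$, and then let $(a,e)$ run through a countable dense set. This gives $\sup_a|\partial_{aa}H^u_t(a)|\le C$ a.e. The assertions follow from (2.8) and (2.9).

(b) The second statement follows from Theorem 3.1. For the third, suppose that $\nabla J$ is uniformly continuous on $\mathcal B$. Then
$$
\mathcal D(u,z)=\int_0^1\langle\nabla J(u+rz)-\nabla J(u-rz),z\rangle\,dr=o(\|z\|)
$$
uniformly over segments in $\mathcal B$. But the pairs in (3.4) satisfy $\|z\|\to0$ and $\liminf|\mathcal D(u,z)|/\|z\|\ge c\kappa'>0$.

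For the first statement, let $\mathcal C_m$, $m\in\mathbb N$, be the set of $u$ for which $H^u_t+m|\cdot|^2$ is convex a.e. If a sequence of controls converges, then by (2.6) a subsequence of the triples $(X,p,q)$ converges a.e. Hence $\mathcal C_m$ is closed. For $u\in\mathcal C_m$ and $u\pm z\in\mathcal U$, (2.10) gives $\mathcal D(u,z)\ge-(2m+C)\|z\|^2$. By Proposition 3.1, $\mathcal C_m$ therefore contains no ball. Baire's theorem shows that $\mathcal U\setminus\bigcup_m\mathcal C_m$ is a dense $G_\delta$ set. By (2.8), none of its elements satisfies (1.1). ∎

### 3.5 Necessity of the exact Itô reduction

Let
$$
\mathcal L^aV=V_t+b(t,x,a)\cdot V_x+\tfrac12\operatorname{Tr}\big[\sigma\sigma^\top(t,x,a)V_{xx}\big].
$$
Following [5, Assumption 3.2], we say that the problem has an *exact Itô reduction* if some $V\in C^{1,4}$, with derivatives of polynomial growth, satisfies
$$
V(T,\cdot)=\Phi,\qquad f(t,x,a)+\mathcal L^aV(t,x)=\ell(t,a),\tag{3.6}
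$$
where $\ell$ does not depend on $x$. Any measurable pointwise minimizer of $\ell(t,\cdot)$ is then a deterministic optimal control.

We call $\sigma$ *fully curved* at $(t,x)$ if $a\mapsto\sigma(t,x,a)^\top y$ is affine only for $y=0$. For $n=1$ this just says that $\sigma(t,x,\cdot)$ is not affine. In general it says that the columns of the matrices $S(t,x,a,e)$ span $\mathbb R^n$ as $(a,e)$ varies. It is therefore an open condition on $(t,x)$.

We use two classical facts.

1. For a constant action $a$, the function $V^a(t,x)=J(t,x;a)$ is a smooth solution of the Kolmogorov equation $\mathcal L^aV^a+f(\cdot,\cdot,a)=0$, with $V^a(T,\cdot)=\Phi$. Its $x$-derivatives of positive order are bounded.
2. Suppose that a smooth solution of a homogeneous linear second-order uniformly parabolic equation with smooth coefficients on $I\times\mathbb R^n$ vanishes on $I\times O$, where $I$ is an open interval and $O\ne\emptyset$ is open. Then it vanishes on $I\times\mathbb R^n$ [12].

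**Theorem 3.3** (Rigidity). *In addition to Assumption 2.1, suppose that $\sigma\sigma^\top(\cdot,\cdot,a_0)$ is uniformly positive definite for some $a_0\in U$. Suppose also that, for each $t$ in a dense subset of $(0,T)$, $\sigma$ is fully curved at some point $(t,x)$. Then (1.1) holds for some $A$ if and only if the problem has an exact Itô reduction.*

*Proof.* Under (3.6), Itô's formula gives $J(t,x;w)=V(t,x)+\mathbb E\int_t^T\ell(s,w_s)\,ds$. Thus $K(t,x)=\{V_x(t,x)\}$ and $\kappa=0$, so (1.1) holds by Theorem 3.2.

Conversely, assume (1.1). Then $\kappa=0$, so (2.11) holds. A uniformly elliptic diffusion has full support at positive times [15], and hence $\mathcal R_t=\mathbb R^n$ for $t>0$. Fix $t$ in the given dense set. Then $\sigma$ is fully curved on some cylinder $I\times O$, where $I=(t-\varepsilon,t)$ and $O$ is an open Euclidean ball. By (2.11), $K(s,x)$ is a single point throughout this cylinder.

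Put $V=V^{a_0}$. For $a\in U$, let $w=a_0\mathbf 1_{[0,t)}+a\mathbf 1_{[t,T]}$ and
$$
D(s,x)=J(s,x;w)-V(s,x),\qquad s\le t.
$$
Then $\mathcal L^{a_0}D=0$ and $D(t,\cdot)=V^a(t,\cdot)-V(t,\cdot)$. The vector $D_x(s,x)$ is a difference of two elements of $K(s,x)$, so it vanishes on $I\times O$. The equation then gives $D_s=0$ there, and $D$ is constant on $I\times O$. By unique continuation, $D$ is constant on $I\times\mathbb R^n$.

Letting $s\uparrow t$ shows that $V^a(t,\cdot)-V(t,\cdot)$ is constant. By continuity, this holds for all $t\in[0,T]$, say $V^a=V+c_a(t)$. The Kolmogorov equation for $V^a$ now reads
$$
f(t,x,a)+\mathcal L^aV(t,x)=-c_a'(t).
$$
This is (3.6), with the smooth function $\ell(t,a)=f(t,0,a)+\mathcal L^aV(t,0)$. ∎

**Remark 3.1** (The examples of Ji and Liu). The diffusions in [5, Section 3.2] are $a/(a^2-a+1)$, $\tanh a$ and $\operatorname{diag}(\tanh a^1,\tanh a^2)$. Each satisfies the hypotheses of Theorem 3.3. For these diffusions, no drift and costs allowed by Assumption 2.1 can satisfy (1.1) unless the problem reduces to a static one.

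Without ellipticity or full curvature, failure of (1.1) can still be detected from the data at the terminal time.

**Corollary 3.4** (An explicit test). *Let Assumption 2.1 be satisfied, and put $\psi(x,a)=f(T,x,a)+(\mathcal L^a\Phi)(T,x)$. Suppose that*
$$
a\longmapsto\sigma(T,\bar x,a)^\top\big[\psi_x(\bar x,a_1)-\psi_x(\bar x,a_2)\big]
$$
*is not affine for some $\bar x\in\mathcal R_T$ and $a_1,a_2\in U$. Then $\kappa>0$, and the conclusions of Theorem 3.2(b) hold.*

*Proof.* The Kolmogorov equation gives $V^a_{tx}(T,x)=-\psi_x(x,a)$. Hence
$$
\frac{V^{a_1}_x(t,x)-V^{a_2}_x(t,x)}{T-t}\longrightarrow\psi_x(\bar x,a_1)-\psi_x(\bar x,a_2)\qquad\text{as }t\uparrow T,\ x\to\bar x.
$$
By continuity of paths, the limit can be taken along points $x\in\mathcal R_t$. If (2.11) held, the map in the statement would be a limit of affine maps, and hence affine. ∎

**Remark 3.2** (Instability of the case $\kappa=0$). Suppose that $\sigma(T,\bar x,\cdot)^\top y$ is not affine for some $\bar x\in\mathcal R_T$ and $y\in\mathbb R^n$. Add $\varepsilon(y\cdot x)(e\cdot a)$ to $f$, where $e\neq0$. The vector in brackets in Corollary 3.4 changes by $\varepsilon\,(e\cdot(a_1-a_2))\,y$. Thus the perturbed problem has $\kappa>0$ for all but at most one $\varepsilon\in\mathbb R$.

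## 4 Convergence of SU-MSA without Semiconvexity

Consider the penalized cost and its corrected Hamiltonian,
$$
J_\lambda(u)=J(u)+\tfrac\lambda2\|u\|^2,\qquad \mathcal H^u_{\lambda,t}(a)=\mathcal H^u_t(a)+\tfrac\lambda2|a|^2.
$$
The penalty changes neither the adjoint processes nor $\kappa$. If $\kappa>0$, it therefore restores neither (1.1) nor local convexity. We show that a large penalty nevertheless produces an optimal control with bounded $q$, and that this single bound suffices for convergence.

### 4.1 Controls that are stable under reflection

We measure the sensitivity of a control by changing the Brownian path on one time interval. This adapts the decoupling method of Geiss and Ylinen [4], which Zhou [17] applied to coupled forward–backward equations. Bounding a martingale integrand through covariances with Brownian increments, as we do below, is also the method of [3].

For $s<t$, let $R_{s,t}:\Omega\to\Omega$ reverse the sign of the increments on $[s,t]$:
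$$
(R_{s,t}\omega)_r=\omega_r-2(\omega_{r\wedge t}-\omega_{r\wedge s}).
$$
Write $\widetilde Y=Y\circ R_{s,t}$. The map $R_{s,t}$ preserves $\mathbb P$ and the filtration, and it fixes the path up to time $s$. Hence $\mathbb E_s\widetilde Y=\mathbb E_sY$. Define
$$
\mathcal K=\Big\{u\in\mathcal U:\ \mathbb E_s\int_t^T|u_r-\widetilde u_r|^2dr\le t-s\ \text{ a.s., for all }s<t\Big\}.
$$
This set is closed in $\mathcal U$ and contains the deterministic controls.

**Lemma 4.1** (Gradient estimates on $\mathcal K$). *There are constants $M$ and $L>0$ such that every $u\in\mathcal K$ satisfies $|q^u|\le M$ a.e., and*
$$
\|\nabla J(v)-\nabla J(u)\|\le L\|v-u\|\qquad\text{for all }v\in\mathcal U,\tag{4.1}
$$
$$
\mathbb E_s\int_t^T\big|\nabla J(u)_r-\nabla J(u)_r\circ R_{s,t}\big|^2dr\le L^2(t-s)\qquad\text{for all }s<t.\tag{4.2}
$$

*Proof.* Write $(X,p,q)=(X^u,p^u,q^u)$. The reflection leaves the increments after $t$ unchanged, so $(\widetilde u,\widetilde X,\widetilde p,\widetilde q)$ is a system on $[t,T]$. Since $\widetilde X_s=X_s$, we have $\mathbb E_s|X_t-\widetilde X_t|^2\le C(t-s)$. Estimate (2.6) and the definition of $\mathcal K$ give
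$$
\mathbb E_s\Big[\sup_{r\ge t}\big(|X_r-\widetilde X_r|^2+|p_r-\widetilde p_r|^2\big)+\int_t^T|q_r-\widetilde q_r|^2dr\Big]\le C(t-s).\tag{4.3}
$$

Let $s<t$ be consecutive grid points. Since $\widetilde\xi=-\xi$,
$$
\big|\mathbb E_s[p_t\xi^\top]\big|=\tfrac12\big|\mathbb E_s[(p_t-\widetilde p_t)\xi^\top]\big|\le C\sqrt\Delta.
$$
By (3.1), $|\Pi_Nq|\le M$ with $M$ independent of $N$ and $u$. Letting $N\to\infty$ gives $|q|\le M$.

Since $p$ and $q$ are bounded, all $(x',p',q')$ and all $a'\in U$ satisfy
$$
|H_a(r,x',p',q',a')-\nabla J(u)_r|\le C\big(|x'-X_r|+|p'-p_r|+|q'-q_r|+|a'-u_r|\big).
$$
No bound on $q'$ is needed here. Combining this inequality with (2.6) proves (4.1). Combining it with (4.3) and the definition of $\mathcal K$ proves (4.2). ∎

### 4.2 Convergence analysis

Let $\operatorname{pr}_U$ denote the Euclidean projection onto $U$.

**Theorem 4.1** (Global linear convergence under a large penalty). *Under Assumption 2.1, there is $\lambda_0>0$ such that, for every $\lambda\ge\lambda_0$, the cost $J_\lambda$ has a unique minimizer $u^*\in\mathcal U$. It satisfies $|q^{u^*}|\le M$ a.e. and*
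$$
J_\lambda(u)-J_\lambda(u^*)\ge\tfrac\lambda4\|u-u^*\|^2,\qquad u\in\mathcal U.\tag{4.4}
$$
*Moreover, the following statements hold for every initial control $u^0\in\mathcal U$.*

(a) *Let $v^l\in\mathcal U$ be any pointwise minimizer of $\mathcal H_\lambda^{u^l}$, and let $u^{l+1}=u^l+\eta_l(v^l-u^l)$ with $\eta_l\in(0,1]$. Then*
$$
\|u^{l+1}-u^*\|\le(1-\eta_l/2)\,\|u^l-u^*\|.
$$

(b) *Let $u^{l+1}=\operatorname{pr}_U\big(u^l-\tau\nabla J_\lambda(u^l)\big)$ with $0<\tau\le1/\lambda$. Then*
$$
\|u^{l+1}-u^*\|\le(1-\tau\lambda/2)\,\|u^l-u^*\|.
$$

*Proof.* By (2.8) and (2.9), there is $C_1>0$ such that
$$
\|\partial_a\mathcal H^u(v)-\nabla J(v)\|\le C_1\|v-u\|,\qquad u,v\in\mathcal U.\tag{4.5}
$$
Set $\lambda_0=2L+3C_1$, and consider the map $u\mapsto\operatorname{pr}_U(-\nabla J(u)/\lambda)$. It sends $\mathcal K$ into itself by (4.2), and it is a contraction there by (4.1). Its fixed point $u^*\in\mathcal K$ satisfies, a.e.,
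$$
\big(\nabla J(u^*)_t+\lambda u^*_t\big)\cdot(a-u^*_t)\ge0\qquad\text{for all }a\in U.\tag{4.6}
$$
Integrate (2.3) along the segment from $u^*$ to $u$, and use (4.1) and (4.6). This gives $J_\lambda(u)-J_\lambda(u^*)\ge\frac{\lambda-L}2\|u-u^*\|^2$, which implies (4.4). Thus $u^*$ is the unique minimizer, and Lemma 4.1 bounds $q^{u^*}$.

(a) Write $u=u^l$ and $v=v^l$. Since $U$ is convex, the minimizing property of $v$ gives
$$
\big(\partial_a\mathcal H^u_t(v_t)+\lambda v_t\big)\cdot(u^*_t-v_t)\ge0.
$$
Add (4.6) with $a=v_t$ and integrate. By the Cauchy–Schwarz inequality, (4.1) and (4.5),
$$
\lambda\|v-u^*\|\le\|\partial_a\mathcal H^u(v)-\nabla J(u^*)\|\le C_1\|u-u^*\|+(C_1+L)\|v-u^*\|.
$$
Hence $\|v-u^*\|\le\frac12\|u-u^*\|$, and the triangle inequality proves (a).

(b) By (4.6), $u^*$ is a fixed point of the iteration. The projection is nonexpansive, so (4.1) gives
$$
\|u^{l+1}-u^*\|\le(1-\tau\lambda+\tau L)\|u^l-u^*\|.
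$$
Since $L\le\lambda/2$, this proves (b). ∎

**Remark 4.1** (Scope). When $\kappa>0$, the cost $J_\lambda$ grows quadratically away from $u^*$ but is convex on no ball around it. The usual stepsize $1/L_N$ on step controls is then of order $\sqrt\Delta$, whereas Theorem 4.1 allows a fixed step in continuous time. The theorem requires $\lambda\ge\lambda_0$. We do not determine whether SU-MSA converges when $\kappa>0$ and the penalty is small.
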